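# Darboux Points Without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Méreau and Powers showed, under a compactness assumption on the optimal controls, that a Type-1 Darboux point is conjugate or is the origin of a second optimal trajectory. An alternative valid for both types is proved here, with no global existence, growth, convexity, or compactness hypothesis. The minimized Hamiltonian is assumed smooth near the extremal, and the arrival at the target is assumed regular. Then a Darboux point is conjugate or is a point of nondifferentiability of the value function. If the subarcs of the extremal are normal, the second case occurs at every Type-2 point, and neither case occurs between the Darboux point and the target. Under a controllability condition of order $k$, the Darboux time is a Hölder function of the extremal, with the sharp exponent $1/(2k-1)$.

**Key Words.** Optimal control, global optimality, Darboux point, conjugate point, cut time, value function.

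## List of Symbols

- $H$: minimized Hamiltonian
- $J^*(t)$: cost of the reference extremal $x^*$ from time $t$
- $t_D$, $T$: Darboux point and final time of $x^*$
- $\mathcal T_\delta$: tube of radius $\delta$ about $x^*$
- $U_\delta$: infimum of the cost over trajectories which leave $\mathcal T_\delta$
- $V$: value function
- $x_z,p_z,J_z$: neighboring extremal, its multiplier, and its cost
- $c,C$: positive constants, which may change from line to line

## 1. Introduction

An extremal, followed backward from the target, ceases to be globally optimal at its Darboux point $t_D$. Méreau and Powers (Ref. 1) call this point Type 1 if the problem still has solutions just beyond it, and Type 2 otherwise. Their Theorem 4.1 states that a Type-1 point is conjugate or is the origin of a second optimal trajectory. It assumes a controllability property of all admissible controls, and that the optimal controls beyond $t_D$ are uniformly bounded and equi-Lipschitz. They found no analog for Type 2 (Ref. 1, Comment 4.1). Their Ref. 2 treats particular classes of problems.

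The same alternative is known for coercive Bolza problems (Refs. 3–4) and complete sub-Riemannian manifolds (Ref. 5). Its quantitative counterpart is the Lipschitz dependence of $t_D$ on the extremal. This was proved for complete Riemannian manifolds by Itoh and Tanaka (Ref. 6), and for Finsler metrics and nondegenerate Hamiltonians by Li and Nirenberg (Ref. 7; see also Ref. 8). Metsch (Ref. 9) recently obtained it for timelike geodesics of globally hyperbolic spacetimes. The regularity question in the sub-Riemannian case was raised in Ref. 10. All these settings provide existence and compactness of minimizers.

In this paper, neither property is used. Section 2 states the assumptions and defines a *tie*, which replaces the second optimal trajectory. Section 3 proves the main tool, an estimate for the trajectories that leave a neighborhood of the extremal. The alternative for both types, and its converse for normal extremals, are proved in Section 4. Sharp estimates under a controllability condition of finite order follow in Section 5, and Section 6 concludes. The next example shows that the conclusion of Ref. 1 must change when compactness is dropped, even for Type 1.

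**Example 1.1.** Minimize
$$\tfrac14x(1)^4-x(1)^2+\int_\tau^1\Big[\tfrac12u^2+\big((u+1)v-1\big)^2\Big]dt,$$
subject to $\dot x=u$, $x(\tau)=y$, with unconstrained controls $u,v$. A trajectory ending at $w$ costs at least
$$G(w)=(w-y)^2/(2\theta)+w^4/4-\beta w^2/2,\tag{1}$$
where $\theta=1-\tau$ and $\beta=2$. Only the straight line can attain this bound, and it can do so unless its slope is $-1$. For $y\ne0$, the minimizer of $G$ is its only critical point having the sign of $y$. For the extremal $x^*(t)=t$, we obtain the following.

(i) If $\tau>0$, then $x^*$ is optimal.

(ii) If $\tau=0$, the minimizers of $G$ are $\pm1$. The line to $-1$ has slope $-1$, so $x^*$ is the only optimal trajectory.

(iii) If $\tau<0$, the minimizer $w$ is negative. Slope $-1$ would require $w=2\tau-1<-1$ and $w^3-2w=1$, which is impossible. Thus an optimal trajectory exists and is cheaper than $x^*$.

Hence $t_D=0$ is of Type 1, with no second optimal trajectory. It is not conjugate either, since the extremal ending at $z$ has $x_z(0)=z^3-z$, with derivative $2$ at $z=1$.

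## 2. Definition of a Tie

Let $\mathcal A\subset\mathbb R^{1+n+m}$ and $M\subset\mathbb R^{1+n}$ be arbitrary sets, and let $f:\mathcal A\to\mathbb R^n$, $L:\mathcal A\to\mathbb R$, $g:M\to\mathbb R$. An *arc* on $[a,b]$ is an absolutely continuous $x$, with a measurable control $u$, such that $(t,x,u)\in\mathcal A$, $\dot x=f(t,x,u)$ almost everywhere, and $L(t,x,u)$ is integrable. Bounded or piecewise continuous controls may be used instead. The arc is *admissible* if $(b,x(b))\in M$, and its cost is then
$$g(b,x(b))+\int_a^bL\,dt.$$
Let $V(\sigma,y)\in[-\infty,+\infty]$ be the infimum of the cost from $(\sigma,y)$. Set
$$H(t,x,p)=\inf\{L(t,x,u)+p\cdot f(t,x,u):(t,x,u)\in\mathcal A\}.$$
Solutions of $\dot x=H_p$, $\dot p=-H_x$ are called *characteristics*. Fix one, $(x^*,p^*)$, on $[t_0,T]$, with $e^*=(T,x^*(T))\in M$. Smooth means $C^\infty$.

**Assumption 2.1.** Near the graph of $(x^*,p^*)$, $H$ is finite and smooth, and the infimum is attained at a continuous function $\hat u(t,x,p)$.

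The function $q\mapsto L(t,x,\hat u)+q\cdot f(t,x,\hat u)-H(t,x,q)$ has a minimum at $q=p$, so $f(t,x,\hat u)=H_p$. Nearby characteristics are therefore arcs, with $L=H-p\cdot H_p$. We continue $(x^*,p^*)$ slightly beyond $T$.

**Assumption 2.2** (regular arrival).

(a) The graph of $x^*$ meets $\overline M$ only at $e^*$. Near $e^*$, $M$ is a smooth submanifold and $g$ is smooth. The vector $(1,\dot x^*(T))$ is not tangent to $M$, and $(-H,p^*(T))=dg$ on the tangent space of $M$ at $e^*$.

(b) If the initial points of a sequence of admissible arcs tend to $e^*$, and the upper limit of their costs is at most $g(e^*)$, then their durations tend to zero.

Part (b) is automatic if the final time is fixed, or if $g=0$ and $L\ge c>0$.

We say that $x^*$ is *optimal from* $\tau$ if $V(\tau,x^*(\tau))=J^*(\tau)$. Throughout the paper, Assumptions 2.1 and 2.2 hold and $t_D\in(t_0,T)$ is a Darboux point. That is, $x^*$ is optimal from every $\tau\in(t_D,T)$ and from no $\tau<t_D$.

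### Classical facts

We use three facts from field theory (see Refs. 4 and 11).

(F1) If $W$ is a smooth solution of $W_t+H(t,x,W_x)=0$, every arc in its domain satisfies
$$\int_a^bL\,dt\ge W(a,x(a))-W(b,x(b)).$$
Equality holds on the characteristics of $W$, that is, those with $p=W_x$.

(F2) In a smooth family of characteristics on $[a,b]$,
$$d\int_a^bL\,dt=p(a)\cdot dx(a)-p(b)\cdot dx(b).$$

(F3) Put $A=H_{px}$, $R=H_{xx}$, and $B=-H_{pp}\ge0$. A *Jacobi field* along a characteristic is a solution of
$$\dot\xi=A\xi-B\eta,\qquad\dot\eta=-R\xi-A^\top\eta.$$
Prescribe smooth values of $W$ on a hypersurface crossed transversally by a compact characteristic, compatibly with its multiplier. Suppose that $\xi$ never vanishes for nonzero Jacobi fields satisfying $\eta=W_{xx}\xi$ at the crossing. Then a smooth solution $W$ exists near the whole graph of the characteristic. Its domain can be kept fixed under small smooth changes of the data.

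Fix a compact neighborhood $\mathcal N$ of the graph of $(x^*,p^*)$ within the region of Assumption 2.1. Consider a Jacobi field along a characteristic in $\mathcal N$, with $\xi$ vanishing somewhere on $[a,b]$, and put $E=\int_a^b\eta\cdot B\eta\,dt$. We have $|B\eta|^2\le C\eta\cdot B\eta$ and
$$(\xi\cdot\eta)^{\displaystyle\cdot}=-\eta\cdot B\eta-\xi\cdot R\xi.\tag{2}$$
By Gronwall's inequality and (2), there is $h>0$ such that, if $b-a\le h$,
$$\sup|\xi|^2\le C(b-a)E,\qquad \xi(a)\cdot\eta(a)-\xi(b)\cdot\eta(b)\ge E/2.\tag{3}$$
On such short intervals, (F3) therefore applies to concave data at $t=a$ and to affine data at $t=b$. Indeed, applying (3) between that end and a zero of $\xi$ forces $E=0$, and the field vanishes.

Call $x^*$ *normal* on an interval if no nonzero solution of $\dot\eta=-A^\top\eta$ has $B\eta\equiv0$ there. If $x^*$ is normal on $[a,b]$ and $b-a\le h$, then (3) gives
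$$\xi(a)=\xi(b)=0\quad\Longrightarrow\quad(\xi,\eta)\equiv0.\tag{4}$$

### Neighboring extremals

Near $e^*$, choose a hypersurface $\Sigma\supset M$ transversal to the graph of $x^*$. Write $M=\{\psi=0\}$, with $\psi:\Sigma\to\mathbb R^d$ a submersion ($d=0$ is allowed), and extend $g$ smoothly to $\Sigma$. By Assumption 2.2(a), $(-H,p^*(T))$ restricts on $\Sigma$ to $d(g+\nu^*\cdot\psi)$ at $e^*$, for some $\nu^*$.

For $\nu$ near $\nu^*$, let $W^\nu$ be the local solution with data $g+\nu\cdot\psi$ on $\Sigma$. For $z=(e,\nu)\in M\times\mathbb R^d$ near $z^*=(e^*,\nu^*)$, let $(x_z,p_z)$ be the characteristic of $W^\nu$ through $e$. These are the extremals near $(x^*,p^*)$. We regard $z$ as a point of a ball in $\mathbb R^n$. Let $J_z(\sigma)$ be the cost of $x_z$ from time $\sigma$ to $e$, and put
$$\ell_z(\sigma,y)=J_z(\sigma)+p_z(\sigma)\cdot(y-x_z(\sigma)),\qquad\ell=\ell_{z^*}.$$

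A time $\tau<T$ is *conjugate* if $z\mapsto x_z(\tau)$ is singular at $z^*$. To express this by Jacobi fields, let $\pi$ be the projection onto $\Sigma$ along the characteristics of $W^{\nu^*}$, and put
$$P=W^{\nu^*}_{xx}(e^*),\qquad D=(\psi\circ\pi)_x(e^*).$$
The matrix $D$ has rank $d$. The derivative $\partial_\nu W^\nu$ is constant along characteristics, so it equals $\psi\circ\pi$ at $\nu^*$. Differentiating $\psi(e)=0$ and $p_z=W^\nu_x(t,x_z)$ shows that the variations of $(x_z,p_z)$ satisfy
$$D\xi(T)=0,\qquad\eta(T)=P\xi(T)+D^\top\mu\quad\text{for some }\mu\in\mathbb R^d.\tag{5}$$
Here $d\nu=\mu$ and $de=d\pi(0,\xi(T))$. Thus variations of $z$ correspond bijectively to Jacobi fields satisfying (5). Hence $\tau$ is conjugate exactly when such a nonzero field has $\xi(\tau)=0$.

For small $\delta>0$, let
$$\mathcal T_\delta=\{(t,x):t_0\le t<T+\delta,\ |x-x^*(t)|<\delta\}.$$
An admissible arc *escapes* if its graph is not contained in $\mathcal T_\delta$. Let $U_\delta(\sigma,y)\ge V(\sigma,y)$ be the infimum of the cost of escaping arcs from $(\sigma,y)$.

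**Definition 2.1.** A time $\tau\in(t_0,T)$ is a *tie* if there are $\delta>0$ and points $(\sigma_j,y_j)\to(\tau,x^*(\tau))$ such that
$$\limsup_j U_\delta(\sigma_j,y_j)\le J^*(\tau).$$

Constant sequences are allowed, so a second optimal trajectory produces a tie. A tie persists when $\delta$ is decreased.

**Remark 2.1.** Coordinates are used only near the graph of $x^*$, and they may depend on time. The results therefore also hold when the state space is a manifold.

## 3. Neighboring and Escaping Trajectories

The first lemma is Jacobi's theory, obtained by the quadratic-form method of Hestenes (Ref. 12; see also Ref. 11). A proof is included because only $H$ is assumed smooth.

**Lemma 3.1.**

(a) Let $\tau\in[t_D,T)$ be nonconjugate. Near $(\tau,x^*(\tau))$, the relation $\varphi(\sigma,x_z(\sigma))=J_z(\sigma)$ defines a smooth function with $\varphi_y=p_z(\sigma)$. For some $\delta$, every nonescaping admissible arc starting near this point costs at least $\varphi$. In particular, $V=\min(\varphi,U_\delta)$ there.

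(b) If $t_D<\sigma<\tau<T$ and $x^*$ is normal on $[\sigma,\tau]$ and on $[\tau,T]$, then $\tau$ is not conjugate.

**Proof.** For $\alpha\in L^2(\sigma,T)$, let $\dot\xi=A\xi-B^{1/2}\alpha$, $\xi(\sigma)=0$. Define
$$Q_\sigma(\alpha)=\xi(T)\cdot P\xi(T)+\int_\sigma^T(|\alpha|^2+\xi\cdot R\xi)\,dt,\qquad\mathcal K_\sigma=\{\alpha:D\xi(T)=0\}.$$

*Step 1.* Let $\sigma>t_D$, and suppose that $\sigma$ is nonconjugate or that $x^*$ is normal on $[\sigma,T]$. We show that $Q_\sigma\ge0$ on $\mathcal K_\sigma$.

For small continuous $v$, solve $\dot x=H_p(t,x,p^*+v)$, $x(\sigma)=x^*(\sigma)$. This is an arc with $L=H(t,x,p^*+v)-(p^*+v)\cdot\dot x$. Its first variation $\xi$ corresponds to $\alpha=B^{1/2}v$. Integration by parts and Taylor's formula give
$$\int_\sigma^TL\,dt=J^*(\sigma)-g(e^*)-p^*(T)\cdot(x-x^*)(T)+\tfrac12\int_\sigma^T(v\cdot Bv+\xi\cdot R\xi)\,dt+O(\|v\|^3).$$
The arc crosses $\Sigma$ at a point $e(v)$, at a time $t(v)=T+O(\|v\|)$. Near $T$, we have $L+dW^{\nu^*}/dt=O(\|v\|^2)$ along it. Hence
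$$\int_\sigma^{t(v)}L\,dt+(g+\nu^*\cdot\psi)(e(v))=J^*(\sigma)+\tfrac12Q_\sigma(B^{1/2}v)+O(\|v\|^3).$$

The constraint $\psi(e(v))=0$ has linearization $v\mapsto D\xi(T)$. This map is onto, since otherwise there would be a nonzero Jacobi field $(0,\eta)$ on $[\sigma,T]$ satisfying (5). The implicit function theorem and optimality from $\sigma$ give $Q_\sigma(B^{1/2}v)\ge0$ whenever $D\xi(T)=0$.

Adding $\alpha'$ with $B^{1/2}\alpha'=0$ leaves $\xi$ unchanged and adds $\|\alpha'\|^2$ to $Q_\sigma$. The sums $B^{1/2}v+\alpha'$ form a dense subspace of $L^2$. A dense subspace meets a closed subspace of finite codimension densely, so the claim follows.

*Step 2.* Suppose that $Q_\sigma\ge0$ on $\mathcal K_\sigma$ and that it vanishes at $\alpha\in\mathcal K_\sigma$. The multiplier rule gives a vector $\mu$. Define $\eta$ by $\dot\eta=-R\xi-A^\top\eta$ and (5). Integration by parts then gives $\alpha=B^{1/2}\eta$, so $(\xi,\eta)$ is a Jacobi field.

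*Step 3: proof of (b).* Let a Jacobi field satisfy (5) and $\xi(\tau)=0$. Put $\alpha=0$ on $[\sigma,\tau]$ and $\alpha=B^{1/2}\eta$ on $[\tau,T]$. By (2), $Q_\sigma(\alpha)=0$. By Steps 1 and 2, $\alpha$ comes from a Jacobi field on $[\sigma,T]$, which is zero by normality on $[\sigma,\tau]$. Thus $\xi=0$ and $B\eta=0$ on $[\tau,T]$, and normality there gives $\eta=0$.

*Step 4: proof of (a).* Times $\sigma$ slightly greater than $\tau$ are nonconjugate. Functions vanishing near $\tau$ are dense in $L^2$, so Step 1 gives $Q_\tau\ge0$ on $\mathcal K_\tau$. By Step 2, $Q_\tau>0$ on $\mathcal K_\tau\setminus\{0\}$.

For large $K$, we then have
$$Q_\tau(\alpha)+K|D\xi(T)|^2>0\qquad(\alpha\ne0).\tag{6}$$
Otherwise, unit vectors violating (6) as $K\to\infty$ would have a weak limit point in $\mathcal K_\tau$ with $Q_\tau\le0$, which must be zero. Since $Q_\tau(\alpha)-\|\alpha\|^2$ is weakly sequentially continuous, $Q_\tau$ would tend to $1$ along a subsequence, a contradiction.

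Prescribe on $\Sigma$ the data $g+\nu\cdot\psi+\frac K2|\psi|^2$. For $\nu=\nu^*$, the $x$-Hessian of the solution at $e^*$ is $P+KD^\top D$. By (2) and (6), the hypothesis of (F3) holds on $[\tau,T]$. We obtain solutions $\widetilde W^\nu$ on a fixed neighborhood of the graph of $x^*$ over $[\tau,T]$. For $z=(e,\nu)$, the extremal $x_z$ is a characteristic of $\widetilde W^\nu$.

For small $\delta$, Assumption 2.2(a) gives $\widetilde W^\nu=g$ on $M\cap\mathcal T_\delta$. By (F1), a nonescaping admissible arc from $(\sigma,y)$ costs at least $\widetilde W^\nu(\sigma,y)$. For $y=x_z(\sigma)$, this bound is $J_z(\sigma)$. Finally, $\varphi\ge\widetilde W^\nu$, with equality at $(\sigma,x_z(\sigma))$, so $\varphi_y=p_z(\sigma)$. $\square$

An escaping arc need not be an extremal, and a sequence of such arcs need not converge. Nevertheless, their cost can be lowered at a definite rate by moving the initial point.

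**Lemma 3.2.** For each small $\delta$, there is $r>0$ with the following property. If $\sigma\in(t_0,T)$ and
$$|y-x^*(\sigma)|\le r,\qquad|p-p^*(\sigma)|\le r,\qquad U_\delta(\sigma,y)\le J^*(\sigma)+r,$$
then, for all $\rho\in(0,r]$,
$$\inf_{|\zeta|\le\rho}\,[U_\delta(\sigma,y+\zeta)-p\cdot\zeta]\le U_\delta(\sigma,y)-r\rho.\tag{7}$$

Step 1 below adapts to minimizing sequences the forward propagation of proximal subgradients, which is known along optimal trajectories (Ref. 13). Step 2 is the argument of the decrease principle of nonsmooth analysis (Ref. 14).

**Proof.** Write $U=U_\delta$. Call $(y,p,\gamma)$, with $\gamma\in\mathbb R$, a *contact at time* $a$ if two conditions hold:

- For some $K>0$ and all small $\zeta$, $\ U(a,y+\zeta)\ge\gamma+p\cdot\zeta-K|\zeta|^2$.
- There are escaping arcs $x_i$ from points $(a,y_i)$, with $y_i\to y$, whose costs tend to $\gamma$.

We say that such a sequence *realizes* the contact.

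*Step 1.* Suppose that the characteristic $(x(t),p(t))$ starting at a contact stays in $\mathcal N$ on $[a,b]$, that the graph of $x$ stays in $\mathcal T_\delta$, and that $b-a\le h$. We claim that
$$\Big(x(b),\ p(b),\ \gamma-\int_a^bL\,dt\Big)$$
is a contact at time $b$. We also claim that the arcs of any realizing sequence eventually last beyond $b$, and that their tails realize the new contact.

By (F3) and (3), there are solutions $W_1,W_2$ near this characteristic with
$$W_j(a,y+\zeta)=\gamma+p\cdot\zeta-jK|\zeta|^2,\qquad j=1,2.$$
They agree to first order along $x$. Their Hessians $P_j(t)$ along $x$ solve $\dot P_j=-R-A^\top P_j-P_jA+P_jBP_j$. The difference $\Pi=P_1-P_2$ therefore solves
$$\dot\Pi=(P_1B-A^\top)\Pi+\Pi(BP_2-A),\qquad\Pi(a)=2KI.$$
It remains invertible and symmetric, hence positive definite.

For small $\beta>0$, the set $\Theta=\{a\le t\le b,\ |w-x(t)|\le\beta\}$ lies in $\mathcal T_\delta$, and on it
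$$U(t,w)\ge W_1(t,w)\ge W_2(t,w)+c|w-x(t)|^2.\tag{8}$$
To see the first inequality, follow the characteristic of $W_1$ from $(t,w)$ back to a point $(a,y')$. Adding this piece in front of an escaping arc gives an escaping arc. Hence
$$W_1(a,y')\le U(a,y')\le W_1(a,y')-W_1(t,w)+U(t,w).$$

Let $x_i$ realize the contact. For large $i$, let $b_i$ be the first time at which $t=b$ or $|x_i(t)-x(t)|=\beta$. This time exists because $x_i$ escapes. The tail of $x_i$ from $b_i$ still escapes; let $\gamma_i$ be its cost. By (8) and (F1),
$$c|x_i(b_i)-x(b_i)|^2\le\gamma_i-W_2(b_i,x_i(b_i))\le\operatorname{cost}(x_i)-W_2(a,y_i)\longrightarrow0.$$
Thus $b_i=b$ eventually, $x_i(b)\to x(b)$, and $\gamma_i\to W_2(b,x(b))=\gamma-\int_a^bL\,dt$. Together with (8), this proves both claims.

*Step 2.* Suppose that (7) fails for data satisfying the hypotheses, with $r<\delta/2$. Then $U(\sigma,y)$ is finite. On $|\zeta|\le\rho$, the function
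$$U(\sigma,y+\zeta)-U(\sigma,y)-p\cdot\zeta+r|\zeta|^2/\rho$$
has a finite, nonpositive infimum. Let $\zeta_0$ be a limit point of a minimizing sequence. The failure of (7) implies $|\zeta_0|<\rho$. We obtain a contact
$$(y+\zeta_0,\ p-2r\zeta_0/\rho,\ \gamma)$$
at time $\sigma$. Its state and multiplier are within $3r$ of $x^*(\sigma)$ and $p^*(\sigma)$, and $\gamma\le J^*(\sigma)+Cr$.

*Step 3.* If the lemma is false, such contacts exist for arbitrarily small $r$. Their characteristics stay within $Cr$ of $(x^*,p^*)$ up to time $T+\delta/2$. Apply Step 1 finitely many times, first up to $T$ and then up to $T+\delta/2$. This gives admissible arcs which start at time $T$ within $Cr$ of $e^*$, cost at most $g(e^*)+Cr$, and last at least $\delta/2$. As $r\to0$, Assumption 2.2(b) is contradicted. $\square$

**Corollary 3.1.** If $\tau$ is a tie, there is $r>0$ such that, for every $\rho\in(0,r]$, there are $\sigma_j\to\tau$ and points $y_j$ with
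$$|y_j-x^*(\sigma_j)|\le2\rho,\qquad(V-\ell)(\sigma_j,y_j)\le-r\rho/2.\tag{9}$$

**Proof.** Apply (7) at the points of Definition 2.1, with $p=p^*(\sigma_j)$, and use $V\le U_\delta$. $\square$

## 4. Darboux Points of Both Types

Write $X_D=(t_D,x^*(t_D))$. Differentiability of $V$ is meant jointly in time and state, and includes finiteness near the point.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, a Darboux point of either type has at least one of the following properties:

(i) $t_D$ is a tie, and $V$ is not differentiable at $X_D$;

(ii) $t_D$ is conjugate.

**Proof.** Suppose that $t_D$ is not conjugate. By Lemma 3.1, $V=\min(\varphi,U_\delta)$ near $X_D$. For $\tau<t_D$ close to $t_D$,
$$V(\tau,x^*(\tau))<J^*(\tau)=\varphi(\tau,x^*(\tau)).$$
Hence $U_\delta(\tau,x^*(\tau))<J^*(\tau)$, and $t_D$ is a tie.

Suppose that $V$ is differentiable at $X_D$. Continuity along $x^*$ from the right gives $V(X_D)=J^*(t_D)$. The smooth function $\varphi$ majorizes $V$ and agrees with $\ell$ to first order at $X_D$. Therefore $(V-\ell)(X)=o(|X-X_D|)$, which contradicts (9) as $\rho\to0$. $\square$

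For the converse, normality is required, but only of $x^*$.

**Assumption 4.1.** For some $\bar t\in(t_D,T]$, $x^*$ is normal on every subinterval of $[t_D,\bar t]$ of positive length.

**Theorem 4.2.** Under Assumptions 2.1, 2.2, and 4.1, the following hold.

(a) No $\tau\in(t_D,\bar t)$ is conjugate or a tie. Near $(\tau,x^*(\tau))$, $V=\varphi$ is smooth and is attained by the extremals $x_z$.

(b) $V$ is differentiable at $X_D$ if and only if $t_D$ is not a tie.

(c) If $t_D$ is not a tie, then it is conjugate, $x^*$ is the only optimal trajectory from $X_D$, and optimal trajectories exist from all points near $X_D$.

In particular, every Type-2 point has property (i) of Theorem 4.1. If $\bar t=T$, then $t_D$ is the largest time before $T$ that is conjugate or a tie.

**Proof.** (a) By Lemma 3.1(b), $\tau$ is not conjugate. Choose $a\in(t_D,\tau)$ with $\tau-a<h$. By (4), the characteristics from $(a,x^*(a))$ reach all $(\sigma,y)$ near $(\tau,x^*(\tau))$, with a smooth running cost $\Phi(\sigma,y)$. Optimality from $a$ and (F2) give
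$$V(\sigma,y)\ge J^*(a)-\Phi(\sigma,y)\ge\ell(\sigma,y)-C|y-x^*(\sigma)|^2.$$
This excludes (9) for small $\rho$, so $\tau$ is not a tie. Hence $U_\delta>\varphi$ near $(\tau,x^*(\tau))$, and Lemma 3.1(a) gives $V=\varphi$.

Before proving (b) and (c), we represent $V$ near $X_D$. Fix $t_1\in(t_D,\bar t)$ with $t_1-t_D<h$. By (4), points $(\sigma,y)$ near $X_D$ are joined to points $(t_1,w)$ near $(t_1,x^*(t_1))$ by a smooth family of characteristics. Let $S(\sigma,y,w)$ be their running cost, and set
$$F(\sigma,y,w)=S(\sigma,y,w)+\varphi(t_1,w).$$
This is the cost of an admissible arc, so $V\le F$. By (F2), $F_y$ is the initial multiplier of the joining characteristic, and $F(\cdot,\cdot,w)$ solves the Hamilton–Jacobi equation.

Take $\delta$ small, so that $F$ is smooth and $V(t_1,w)=\varphi(t_1,w)$ for $|w-x^*(t_1)|\le3\delta$. We claim that, near $X_D$,
$$V=\min(\underline F,U_\delta),\qquad\text{where}\quad\underline F(\sigma,y)=\min_{|w-x^*(t_1)|\le\delta}F(\sigma,y,w).\tag{10}$$
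Indeed, a nonescaping admissible arc passes through some $(t_1,w)$ with $|w-x^*(t_1)|<\delta$. Its tail costs at least $\varphi(t_1,w)$. For its first part, prescribe affine data at $t_1$ whose gradient is the final multiplier of the joining characteristic. By (F3) and (3), these solutions exist on a fixed neighborhood of the graph of $x^*$ over $[t_D,t_1]$. For small $\delta$, (F1) shows that the first part costs at least $S(\sigma,y,w)$. This proves (10).

(b), (c) If $t_D$ is a tie, the last paragraph of the proof of Theorem 4.1 applies, with $F(\cdot,\cdot,x^*(t_1))$ in place of $\varphi$. Thus $V$ is not differentiable at $X_D$.

If $t_D$ is not a tie, it is conjugate by Theorem 4.1. Since $\underline F$ is continuous and $\underline F(X_D)\le J^*(t_D)$, (10) gives $V=\underline F$ near $X_D$. Therefore $V$ is continuous and attained there, and $V(X_D)=J^*(t_D)$. Any other optimal trajectory from $X_D$ would produce a tie, so there is none.

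In particular, $w^*=x^*(t_1)$ is the only minimizer in (10) at $X_D$. The minimizers $w_X$ at $X$ thus tend to $w^*$ as $X\to X_D$. Differentiability follows from
$$F(X,w_X)-F(X_D,w_X)\le V(X)-V(X_D)\le F(X,w^*)-F(X_D,w^*).\qquad\square$$

**Comment 4.1.** For extremals satisfying Assumptions 2.1 and 2.2, the theorem of Ref. 1 is recovered as follows. If $t_D$ is not conjugate, Lemma 3.1 shows that every cheaper trajectory from $x^*(\tau)$, with $\tau<t_D$ close to $t_D$, leaves one fixed tube. The hypotheses of Ref. 1 make a sequence of these converge to an optimal trajectory from $X_D$. The limit also leaves the tube, so it differs from $x^*$.

The mere existence of a tie at a nonconjugate Darboux point is thus classical sufficiency theory. It is Lemma 3.2 that turns a tie into a singularity of $V$ and excludes ties after $t_D$. Part (b) is related to Zolezzi's criteria linking well-posedness with differentiability of the value (Ref. 15).

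**Example 4.1.** Example 4.1 of Ref. 1 has $L=\sqrt{x(1+u^2)}$, $\dot x=u$, $x\ge0$, and a fixed final point. Its Darboux point is of Type 2 and satisfies neither alternative of that paper. Here $H=\sqrt{x-p^2}$ for $p^2<x$. The extremal lies in this region, where $B>0$, so Theorem 4.2 applies. The Darboux point is a tie, and $V$ is not differentiable there.

## 5. Stability of a Darboux Point

We now give the alternative a quantitative form. Define the *loss*
$$\Delta(s)=J^*(t_D-s)-V(t_D-s,x^*(t_D-s)),\qquad s>0.$$

**Definition 5.1.** The extremal has *order at most* $k$ at $t_D$ if, for every nonzero solution of $\dot\eta=-A^\top\eta$, one of the derivatives of $\eta\cdot B\eta$ of orders $0,\dots,2k-2$ is nonzero at $t_D$.

Order 1 means that $H_{pp}$ is nonsingular. A chain of $k$ integrators with quadratic control cost has order $k$.

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold. Let $x^*$ have order at most $k$ at a Darboux point $t_D$ of either type, and put $N=2k-1$.

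(a) For small $s>0$, $\Delta(s)\ge cs^N$ if $t_D$ is a tie, and $\Delta(s)\ge cs^{2N}$ in every case.

(b) Every extremal $x_z$ with $z$ near $z^*$ has a Darboux point $t_D(z)$, and
$$|t_D(z)-t_D(z')|\le C|z-z'|^{1/N}.$$

None of the three exponents can be improved, for any $k$.

**Proof.** Below, $\tau<\sigma$ lie in a small open interval $I$ about $t_D$, the parameters $z,z'$ are near $z^*$, and $\varepsilon=(\sigma-\tau)^N\le1$. The constants do not depend on these quantities.

*Step 1: steering.* The derivatives in Definition 5.1 are continuous functions of $(t,x,p,\eta)$. For $|\eta|=1$, the sum of their squares is therefore bounded below near $(X_D,p^*(t_D))$. Apply Taylor's formula and the equivalence of norms on polynomials of degree at most $2k-2$. Along all nearby characteristics, solutions of $\dot\eta^0=-A^\top\eta^0$ then satisfy
$$\int_\tau^\sigma\eta^0\cdot B\eta^0\,dt\ge c\varepsilon|\eta^0(\tau)|^2.\tag{11}$$
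In particular, Assumption 4.1 holds, and (10) is available.

Consider a Jacobi field with $\xi(\tau)=0$, and take $\eta^0(\tau)=\eta(\tau)$. By the Jacobi equation and (3), $\sup|\eta-\eta^0|^2\le CE$. So (11) gives $E\ge c\varepsilon|\eta(\tau)|^2$. Since $-\xi(\sigma)\cdot\eta(\sigma)\ge E/2$ and $|\eta(\sigma)|\le C|\eta(\tau)|$, we obtain
$$|\xi(\sigma)|\ge c\varepsilon|\eta(\tau)|.$$

Now consider the map from the initial multiplier at $(\tau,x_z(\tau))$ to the state at time $\sigma$. On a ball of fixed radius about $p_z(\tau)$, the inverse of its derivative is bounded by $C/\varepsilon$. If $|y-x_z(\sigma)|\le c\varepsilon$, the segment from $x_z(\sigma)$ to $y$ therefore lifts through this map. Along the lift, the multipliers differ from $p_z$ by at most $C|y-x_z(\sigma)|/\varepsilon$. By (F2), the characteristic reaching $y$ has running cost at most
$$J_z(\tau)-\ell_z(\sigma,y)+C|y-x_z(\sigma)|^2/\varepsilon.$$
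Consequently, for $|y-x_z(\sigma)|\le c\varepsilon$,
$$Y(\tau,x_z(\tau))-J_z(\tau)\le(Y-\ell_z)(\sigma,y)+C|y-x_z(\sigma)|^2/\varepsilon.\tag{12}$$
This holds for $Y=V$ by concatenation, and for $Y=F(\cdot,\cdot,w)$ by (F1).

*Step 2: neighboring competitors.* For $|\omega|\le2\delta$, put
$$\Lambda_z(\sigma,\omega)=F(\sigma,x_z(\sigma),x_z(t_1)+\omega)-J_z(\sigma).$$
This function is smooth. By (F2) and Lemma 3.1, it vanishes together with its $\omega$-gradient at $\omega=0$. Hence
$$|\Lambda_z(\sigma,\omega)-\Lambda_{z'}(\sigma,\omega)|\le C|z-z'|\,|\omega|^2.\tag{13}$$

Let $w=x_z(t_1)+\omega$ and $q=F_y(\sigma,x_z(\sigma),w)-p_z(\sigma)$. The vector $q$ is bounded, and Lipschitz dependence of characteristics on their initial data gives $|\omega|\le C|q|$. Apply (12) with $Y=F(\cdot,\cdot,w)$ and $y=x_z(\sigma)-\kappa\varepsilon q$. Taylor's formula gives
$$\Lambda_z(\tau,\omega)\le\Lambda_z(\sigma,\omega)-\kappa\varepsilon|q|^2+C\kappa^2\varepsilon|q|^2.$$
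Fixing a small $\kappa>0$, we obtain
$$\Lambda_z(\tau,\omega)\le\Lambda_z(\sigma,\omega)-c\varepsilon|\omega|^2.\tag{14}$$

*Step 3: proof of (a).* Suppose first that $t_D$ is a tie. Insert the points (9), with $\rho=\kappa s^N$, into (12), taking $Y=V$, $z=z^*$, and $\tau=t_D-s$. As $j\to\infty$, this gives
$$\Delta(s)\ge(r\kappa/2-4C\kappa^2)s^N.$$
A small $\kappa$ proves the first estimate, and hence also the second.

Otherwise, $t_D$ is conjugate. Take a nonzero variation of $z$ with $\xi(t_D)=0$. Then $\omega_0=\xi(t_1)\ne0$, because $t_1$ is not conjugate. Differentiating the identity $F_w(t_D,x_z(t_D),x_z(t_1))=0$ gives $F_{ww}\omega_0=0$.

The function $\lambda\mapsto\Lambda_{z^*}(t_D,\lambda\omega_0)$ is nonnegative, by optimality from later times and continuity. Its derivatives of orders $0,1,2$ vanish at zero, so the third vanishes as well. By (14),
$$\Delta(s)\ge-\Lambda_{z^*}(t_D-s,\lambda\omega_0)\ge cs^N\lambda^2-C\lambda^4.$$
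Taking $\lambda^2$ to be a small multiple of $s^N$ completes (a).

*Step 4: proof of (b).* We claim that there is $c_0>0$ such that
$$x_z\text{ optimal from }\tau,\quad|z-z'|\le c_0\varepsilon\quad\Longrightarrow\quad x_{z'}\text{ optimal from }\sigma.\tag{15}$$
Put $y'=x_{z'}(\sigma)$. We bound both terms of (10) below by $J_{z'}(\sigma)$.

Optimality gives $\Lambda_z(\tau,\cdot)\ge0$. By (13) and (14), $\Lambda_{z'}(\sigma,\cdot)\ge0$ if $c_0$ is small. Hence $\underline F(\sigma,y')\ge J_{z'}(\sigma)$.

For the other term, take $r$ from Lemma 3.2. If $U_\delta(\sigma,y')>J^*(\sigma)+r$, the bound holds because $z'$ is near $z^*$. Otherwise, let $\rho=\kappa\varepsilon$, and suppose that $c_0$ is so small that $|y'-x_z(\sigma)|\le\rho$. Use (7) with $p=p_z(\sigma)$, and then (12) with $Y=V$, whose left side is zero:
$$(U_\delta-\ell_z)(\sigma,y')\ge r\rho+\inf_{|y-y'|\le\rho}(V-\ell_z)(\sigma,y)\ge(r\kappa-4C\kappa^2)\varepsilon.$$
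Also, $|\ell_z(\sigma,y')-J_{z'}(\sigma)|\le Cc_0\varepsilon$. Choosing first $\kappa$ and then $c_0$ small gives $U_\delta(\sigma,y')>J_{z'}(\sigma)$. This proves (15).

Fix $t_-<t_D<t_+$ in $I$. Taking $z=z^*$ in (15) shows that all extremals close enough to $x^*$ are optimal from $t_+$. Taking $z'=z^*$ shows that none of them is optimal from $t_-$. Optimality passes to later times, so each has a Darboux point $t_D(z)\in[t_-,t_+]$. Letting $\tau\downarrow t_D(z)$ in (15) gives
$$t_D(z')\le t_D(z)+(|z-z'|/c_0)^{1/N}.$$
Exchanging $z$ and $z'$ proves (b). Sharpness is shown in Example 5.1. $\square$

**Example 5.1.** Minimize
$$\tfrac14x(1)^4-\tfrac\beta2x(1)^2+\frac1{2N}\int_\tau^1u^2\,dt,$$
subject to $\dot x=t^{k-1}u$, $x(\tau)=y$. Here $B=Nt^{2k-2}$, so the order at $t=0$ is $k$. The least cost of ending at $w$ is (1), with $\theta=1-\tau^N$. The extremal ending at $z$ is $x_z(\tau)=z+\theta(z^3-\beta z)$.

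(i) Let $\beta=2$ and $z^*=1$. For $z$ near $1$, $x_z$ is optimal from $\tau$ exactly when $x_z(\tau)\ge0$. Thus
$$t_D(z)^N=(1-z^2)/(2-z^2),$$
and the exponent $1/N$ is exact. The point $t_D=0$ is a tie, with second endpoint $-1$. At $\tau=-s$, the coefficients of (1) differ by $O(s^N)$ from those at $\tau=0$. Hence $\Delta(s)=O(s^N)$.

(ii) Let $\beta=1$ and $z^*=0$. Then $t_D=0$, and $\Delta(s)=\frac14s^{2N}/(1+s^N)^2$.

The vanishing of the coefficient $t^{k-1}$ is not essential. For the autonomous system $\chi^{(k)}=u$, the quantity
$$x=\sum_{j=0}^{k-1}(-1)^j\,(t^{k-1})^{(j)}\,\chi^{(k-1-j)}$$
satisfies $\dot x=t^{k-1}u$. The same cost therefore gives the same exponents for a chain of $k$ integrators.

**Comment 5.1.** For $k=1$, Theorem 5.1(b) gives the local Lipschitz property of Refs. 6–8, for smooth data, without completeness, coercivity, or existence of minimizers. It applies, for instance, to Example 4.1. In this case a tie can also be recognized along $x^*$ alone: $\Delta(s)\ge cs$ at a tie, while $\Delta(s)=o(s)$ otherwise, by Theorem 4.2(b).

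**Comment 5.2.** The sub-Riemannian energy problem with a fixed final point satisfies Assumptions 2.1 and 2.2 along every Hamiltonian geodesic. Suppose that such a geodesic extends beyond its cut point and has order at most $k$ there. Then the cut time is Hölder continuous, with exponent $1/(2k-1)$, near its covector. The manifold may be incomplete, and other minimizers may be abnormal. This gives a regularity result of the kind asked for in Ref. 10.

## 6. Conclusions

For extremals with a locally smooth minimized Hamiltonian and regular arrival, the two types of Darboux point obey one alternative: the point is conjugate, or it is a tie at which the value function is not differentiable. For extremals with normal subarcs, the Darboux point is the last conjugate point or tie, and existence can be lost there only at a tie. A finite order of controllability gives sharp bounds for the loss in cost and for the displacement of the Darboux point. Extremals along which the minimized Hamiltonian is not smooth, such as bang-bang extremals, are not covered.
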